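# A Short Proof of the Regret Bound for Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the $O(n\sqrt{\vartheta T\log T})$ regret bound of Abernethy, Hazan and Rakhlin, for their algorithm and their learning rate, starting from the definition of a self-concordant barrier. The proof rests on one observation: along any line, the slope of a self-concordant function plus or minus the square root of its curvature is nondecreasing. The minus sign shows that the algorithm plays feasible points. The plus sign reduces the cost of a round to completing a square. No result from interior point theory or online learning is assumed.

## 1 Introduction

A commuter learns the travel time of only one route each day, and yet hopes to do nearly as well as the best fixed route. Bandit linear optimization is the geometric form of this problem. A player repeatedly selects a point of a convex set and is told the value of an unknown linear loss at that point alone.

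Dani, Hayes and Kakade [4] showed that regret of order $\sqrt T$, up to logarithms, is attainable over $T$ rounds. Abernethy, Hazan and Rakhlin [1] attained it efficiently, by using one self-concordant barrier both to regularize and to explore. Their algorithm takes a few lines to state. Its analysis, however, draws on several estimates from the theory of interior point methods, and so do the later analyses known to us.

We show that the estimates governing the step from one round to the next can be dropped. They say how much curvature the barrier can lose over a given *distance*. We ask instead how much it can lose while the objective is *going downhill*, and this question is answered in one line. The proof needs no Bregman divergence, dual norm or convex conjugate, and it never shows that consecutive iterates are close. It is contained in Sections 4–6, which also prove the two classical facts about barriers that we still use.

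## 2 Notation and Motivation

Let $\mathcal K\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $\mathcal R$ be a $\vartheta$-self-concordant barrier on $\mathcal K$ (Definition 5.1), with minimizer $\mathbf x_1$. For $\mathbf x\in\operatorname{int}\mathcal K$ and $\delta>0$, put

$$\|\mathbf h\|_{\mathbf x}=\sqrt{\mathbf h^{\mathsf T}\nabla^2\mathcal R(\mathbf x)\mathbf h},\qquad \mathcal K_\delta=\mathbf x_1+\frac{\mathcal K-\mathbf x_1}{1+\delta}.$$

This is the same set $\mathcal K_\delta$ that [1] defines through the Minkowski function.

On round $t$ the adversary fixes $\mathbf f_t\in\mathbb R^n$, the player draws $\mathbf y_t\in\mathcal K$, and the loss $\mathbf f_t^{\mathsf T}\mathbf y_t$ is revealed. The vector $\mathbf f_t$ may depend on earlier rounds, but not on the player's current random draw. As in [1], the comparator is a fixed point, chosen outside the expectation.

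The remainder of this section compares our argument with earlier ones and is not needed for the proof.

### 2.1 Earlier Analyses

The main task is to bound the effect of one linear update on the regularized objective. Write $a$ for the size of the update in the dual local norm, and $r$ for the local length of the resulting step. We know of three approaches.

1. **Locating the next minimizer.** The proof in [1] shows that $r=O(a)$ using a matrix comparison of nearby Hessians. It then applies a gradient estimate and an identity for Bregman divergences. The journal version [2] and Rakhlin and Sridharan [10] control $r$ through the Newton decrement.

2. **Passing to the dual.** One may use the theorem that the Fenchel conjugate of $\mathcal R$ is self-concordant, and bound its divergence. Lévy et al. [5] give a recent account.

3. **Integrating the curvature.** One shows that the inverse square root of the curvature is Lipschitz along a line, and deduces the lower bound $r^2/(1+sr)^2$ at a fraction $s$ of the step. Two integrations give $r-\log(1+r)$ [7, Theorem 4.1.7]. Optimizing against the linear term gives $-a-\log(1-a)$, which one finally bounds by $a^2$. For the resulting regret bound see Tsai, Lin and Li [11, Theorem 3.2], who build on Zimmert, Agarwal and Kale [12].

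The third approach is the shortest we know and the closest to ours. Our simplification is to replace its chain of estimates by a *constant* lower bound on the curvature, valid along the whole step.

The rest of the outline is inherited. The estimator and its unbiasedness are from [1]. The telescoping in Section 4 is the idea of McMahan's strong FTRL lemma [6]; see also [9, Lemma 7.1]. Lemmas 5.3 and 5.4 are results of Nesterov and Nemirovskii [8], and for the latter we use the standard concavity argument [7, Section 4.2]. Lemma 6.1 is a case of the stopping criterion for Newton's method [3, Section 9.6.3], and our constants can also be obtained from [11]. What we have not seen elsewhere is the derivation of Lemmas 5.3 and 6.1 from the monotonicity in Lemma 5.2, which is itself only a rewriting of the definition.

### 2.2 The Advantage of Going Downhill

For a quadratic regularizer, one bounds the cost of a round by completing a square. For a general regularizer, Taylor's theorem gives the same expression with the Hessian taken at an unknown point of the step [9, Section 7.4]. The danger is that the objective is much flatter there.

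Self-concordance says that the square root of the curvature can fall only by as much as the slope rises. On the way to the new minimizer, the slope rises from at least $-ar$ to zero. The square root of the curvature starts at $r$, so it stays at least $(1-a)r$. We therefore never need to know how large $r$ is.

## 3 Main Result

We recall the algorithm of [1] and state its guarantee. Section 4 expresses the regret through the minimum of the objective, Section 5 develops the facts about barriers, and Section 6 completes the proof.

> **Algorithm 1** (Abernethy, Hazan and Rakhlin). Given $\eta>0$, start at $\mathbf x_1=\arg\min\mathcal R$. On round $t=1,\dots,T$:
>
> 1. Take an orthonormal eigenbasis $\mathbf e_1,\dots,\mathbf e_n$ of $\nabla^2\mathcal R(\mathbf x_t)$, with eigenvalues $\lambda_1,\dots,\lambda_n$.
> 2. Draw $i\in\{1,\dots,n\}$ and $\varepsilon\in\{-1,1\}$ uniformly and independently.
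> 3. Play $\mathbf y_t=\mathbf x_t+\varepsilon\lambda_i^{-1/2}\mathbf e_i$ and set $\tilde{\mathbf f}_t=n(\mathbf f_t^{\mathsf T}\mathbf y_t)\,\varepsilon\lambda_i^{1/2}\mathbf e_i$.
> 4. Let $\mathbf x_{t+1}$ minimize $\mathcal R(\mathbf x)+\eta\sum_{j\le t}\tilde{\mathbf f}_j^{\mathsf T}\mathbf x$.

**Theorem 3.1.** *Assume $|\mathbf f_t^{\mathsf T}\mathbf x|\le1$ for all $t$ and all $\mathbf x\in\mathcal K$, and let $0<\eta\le\frac1{4n}$. Then Algorithm 1 plays points of $\mathcal K$, and for every $\delta>0$ and $\mathbf u\in\mathcal K_\delta$,*

$$\mathbb E\sum_{t=1}^T\mathbf f_t^{\mathsf T}(\mathbf y_t-\mathbf u)\le\frac{\vartheta\log(1+1/\delta)}{\eta}+\eta n^2T.\tag{1}$$

*In particular, if $T\ge2$, $T\ge\vartheta\log T$ and $\eta=\frac{\sqrt{\vartheta\log T}}{4n\sqrt T}$, then*

$$\mathbb E\sum_{t=1}^T\mathbf f_t^{\mathsf T}\mathbf y_t\le\min_{\mathbf u\in\mathcal K_{1/\sqrt T}}\mathbb E\sum_{t=1}^T\mathbf f_t^{\mathsf T}\mathbf u+\frac{25}{4}\,n\sqrt{\vartheta T\log T}.\tag{2}$$

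This contains Theorem 3.1 of [1], which has the constant $16$ and assumes $T>8\vartheta\log T$. The condition $T\ge2$ is implicit there, since $\eta$ must be positive. Competing with all of $\mathcal K$ costs at most $2\sqrt T$ more, because shrinking a comparator into $\mathcal K_\delta$ changes each of its losses by at most $2\delta$.

## 4 Regularization and the Minimum of the Objective

Adding a constant to the objective does not change the algorithm, so we may work with

$$\Phi_t(\mathbf x)=\mathcal R(\mathbf x)-\mathcal R(\mathbf x_1)+\eta\sum_{j=1}^t\tilde{\mathbf f}_j^{\mathsf T}(\mathbf x-\mathbf x_j).$$

Then $\min\Phi_0=0$. The minimizer $\mathbf x_t$ of $\Phi_{t-1}$ is an interior point, since $\mathcal R$ blows up at the boundary. The term added on round $t$ vanishes at $\mathbf x_t$, and so

$$\Phi_t(\mathbf x_t)=\min\Phi_{t-1},\qquad\nabla\Phi_t(\mathbf x_t)=\eta\tilde{\mathbf f}_t.\tag{3}$$

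For any interior point $\mathbf u$, the inequality $\Phi_T(\mathbf u)\ge\min\Phi_T$ reads

$$\eta\sum_{t=1}^T\tilde{\mathbf f}_t^{\mathsf T}(\mathbf x_t-\mathbf u)\le\mathcal R(\mathbf u)-\mathcal R(\mathbf x_1)-\min\Phi_T.\tag{4}$$

We must therefore bound the barrier at $\mathbf u$ and show that $\min\Phi_t$ falls slowly.

## 5 Self-concordant Functions Along a Line

### 5.1 Definition and Monotonicity

**Definition 5.1.** A convex $C^3$ function $\mathcal R:\operatorname{int}\mathcal K\to\mathbb R$ is a *$\vartheta$-self-concordant barrier* if it tends to $+\infty$ at the boundary of $\mathcal K$ and every restriction $\varphi(s)=\mathcal R(\mathbf x+s\mathbf h)$ satisfies

$$|\varphi'''|\le2(\varphi'')^{3/2}\qquad\text{and}\qquad(\varphi')^2\le\vartheta\,\varphi''.$$

The first inequality is unaffected when an affine function is added to $\varphi$.

**Lemma 5.2.** *Let $\varphi(s)$ be $\mathcal R(\mathbf x+s\mathbf h)$ plus an affine function of $s$. Then $\varphi'+\sqrt{\varphi''}$ and $\varphi'-\sqrt{\varphi''}$ are both nondecreasing.*

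*Proof.* For $c>0$, the derivative of $\varphi'\pm\sqrt{\varphi''+c}$ is $\varphi''\pm\varphi'''/(2\sqrt{\varphi''+c})\ge0$. Let $c\to0$. $\square$

### 5.2 The Dikin Ellipsoid and the Growth of the Barrier

**Lemma 5.3.** *If $\mathbf x\in\operatorname{int}\mathcal K$ and $\|\mathbf h\|_{\mathbf x}\le1$, then $\mathbf x+\mathbf h\in\mathcal K$.*

*Proof.* Let $\varphi(s)$ be $\mathcal R(\mathbf x+s\mathbf h)$ plus the affine function that makes $\varphi(0)=0$ and $\varphi'(0)=1$. Then $\varphi'\ge\sqrt{\varphi''}$ at $s=0$, and by Lemma 5.2 at every $s\ge0$ in the domain. There we have $(e^{-\varphi})''=((\varphi')^2-\varphi'')e^{-\varphi}\ge0$, so $e^{-\varphi(s)}$ lies above its tangent $1-s$. Since $e^{-\varphi}\to0$ at the boundary of $\mathcal K$, the ray cannot reach the boundary before $s=1$. $\square$

As $\mathcal K$ contains no line, the lemma shows that $\|\mathbf h\|_{\mathbf x}>0$ for $\mathbf h\neq0$. Hence the Hessians are positive definite and Algorithm 1 is well defined. Moreover $\mathbf y_t\in\mathcal K$, because $\|\mathbf y_t-\mathbf x_t\|_{\mathbf x_t}=1$.

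**Lemma 5.4.** *If $\mathbf u\in\mathcal K_\delta$, then $\mathcal R(\mathbf u)-\mathcal R(\mathbf x_1)\le\vartheta\log(1+1/\delta)$.*

*Proof.* The function $\varphi(s)=\mathcal R(\mathbf x_1+s(\mathbf u-\mathbf x_1))-\mathcal R(\mathbf x_1)$ is defined on $[0,1+\delta)$. Put $\psi=e^{-\varphi/\vartheta}$, so that $\psi''=\vartheta^{-2}((\varphi')^2-\vartheta\varphi'')\psi\le0$. A positive concave function on $[0,1+\delta)$ with $\psi(0)=1$ lies above the line $1-s/(1+\delta)$. Thus $\psi(1)\ge\delta/(1+\delta)$, which is the claim. $\square$

## 6 Proof of the Regret Bound

### 6.1 Unbiasedness

Condition on the earlier rounds and on $\mathbf f_t$. Then $\mathbf y_t$ has mean $\mathbf x_t$, and

$$\tilde{\mathbf f}_t=\varepsilon\,n(\mathbf f_t^{\mathsf T}\mathbf x_t)\lambda_i^{1/2}\mathbf e_i+n(\mathbf f_t^{\mathsf T}\mathbf e_i)\mathbf e_i$$

has mean $\mathbf 0+\mathbf f_t$. Consequently,¹ for every fixed $\mathbf u$,

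$$\mathbb E\,\mathbf f_t^{\mathsf T}(\mathbf y_t-\mathbf u)=\mathbb E\,\tilde{\mathbf f}_t^{\mathsf T}(\mathbf x_t-\mathbf u).\tag{5}$$

¹ The expectations exist because each $\tilde{\mathbf f}_t$ is bounded. By induction, the earlier estimates confine $\mathbf x_t$ to a compact sublevel set of $\mathcal R$, on which the Hessian is bounded.

### 6.2 Slow decrease of the minimum

**Lemma 6.1.** *Let $a=n\eta\le\frac14$. On every round, $\min\Phi_t\ge\min\Phi_{t-1}-a^2$.*

*Proof.* Put $\mathbf h=\mathbf x_{t+1}-\mathbf x_t$, $\varphi(s)=\Phi_t(\mathbf x_t+s\mathbf h)$ and $r=\sqrt{\varphi''(0)}$. We have $r^2=\sum_k\lambda_k(\mathbf e_k^{\mathsf T}\mathbf h)^2$ and $|\mathbf f_t^{\mathsf T}\mathbf y_t|\le1$, so (3) gives

$$|\varphi'(0)|=\eta\,|\tilde{\mathbf f}_t^{\mathsf T}\mathbf h|\le a\,\lambda_i^{1/2}|\mathbf e_i^{\mathsf T}\mathbf h|\le ar.$$

The convex function $\varphi$ is minimized at $s=1$, so $\varphi'\le0$ on $[0,1]$. On this interval Lemma 5.2 yields

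$$\sqrt{\varphi''(s)}\ \ge\ \varphi'(s)+\sqrt{\varphi''(s)}\ \ge\ \varphi'(0)+r\ \ge\ \tfrac34\,r.$$

In particular $\varphi''\ge r^2/2$ on $[0,1]$. By (3) and Taylor's theorem,

$$\min\Phi_t-\min\Phi_{t-1}=\varphi(1)-\varphi(0)\ \ge\ -ar+\frac{r^2}{4}\ =\ \Big(\frac r2-a\Big)^2-a^2\ \ge\ -a^2.\qquad\square$$

### 6.3 Proof of Theorem 3.1

Feasibility was shown after Lemma 5.3. Lemma 6.1 gives $\min\Phi_T\ge-n^2\eta^2T$. Substituting this and Lemma 5.4 into (4), we obtain

$$\sum_{t=1}^T\tilde{\mathbf f}_t^{\mathsf T}(\mathbf x_t-\mathbf u)\le\frac{\vartheta\log(1+1/\delta)}{\eta}+\eta n^2T$$

for every $\mathbf u\in\mathcal K_\delta$. Taking expectations and using (5) proves (1).

For (2), the condition $T\ge\vartheta\log T$ ensures $n\eta\le\frac14$. Take $\delta=1/\sqrt T$ and note that $1+\sqrt T\le T^{3/2}$ for $T\ge2$. The two terms of (1) are then at most $6n\sqrt{\vartheta T\log T}$ and $\frac14n\sqrt{\vartheta T\log T}$, respectively. $\square$
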